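\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\F}{\mathcal F}
\newcommand{\Sn}{\mathcal S}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Mean-field BSDE and time consistency of Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which law invariant risk measures on bounded losses extend, in a Brownian filtration, to monotone conditional evaluations that fix known amounts and have the tower property. Locality and conditional cash additivity are not required. A coherent one extends if and only if it is an Expected Shortfall, the mean and the worst case included. Apart from these two limit cases, every extension agrees above its own Value-at-Risk with the unique solution of a mean-field backward equation reflected at its quantile. For smooth, strictly monotone risk measures we also give a necessary and sufficient condition, under which the extension is unique and solves a quadratic mean-field backward equation.
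\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent A mean-field backward stochastic differential equation (MF-BSDE) has the form
\[
\begin{cases}
dY_t=-g(t,Y_t,Z_t,\mathcal L(Y_t))\,dt+Z_t\,dB_t,\quad t\in[0,T],\\
Y_T=\xi,
\end{cases}
\]
where $\mathcal L(Y_t)$ is the law of $Y_t$; see Buckdahn, Li and Peng \cite{BLP}. Agram and Choutri \cite[Section 4]{AC} used such an equation, with a driver linear in $E[Y_t]$, to define a dynamic risk measure. Risk measures built in this way are recursive, but in general they are not \emph{local}: through the law, the value on an event $A\in\F_t$ depends on $\xi$ outside $A$.

Locality is built into the usual theory, where it follows from monotonicity and conditional cash additivity. In that theory Expected Shortfall is not time consistent \cite{ADEHK}. Kupper and Schachermayer \cite{KS} proved that a relevant, law invariant and time consistent risk measure is entropic, so the only coherent examples are the mean and the worst case. Beiglb\"ock, Pesenti and Sylvestre \cite{BPS} give a finite horizon version, and counterparts for classical BSDEs are in \cite{BDMS,FLRZ}.

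Several ways around this obstruction are known. One may weaken law invariance \cite{BPS}, or decompose Expected Shortfall as a supremum over random levels, as Pflug and Pichler \cite{PP} do. Machina \cite{M89} argued that dynamic consistency is restored if conditional preferences may depend on events that did not occur. Closest to our question, Ma, Wong and Zhang \cite{MWZ} built conditional distorted expectations with the tower property for increasing functions of a given one-dimensional diffusion, and left general payoffs open.

We determine what is gained by giving up locality, as MF-BSDEs do. Given a law invariant risk measure $\rho$ on bounded losses in a Brownian filtration, we look for monotone maps $\varphi_t:L^\infty(\F_T)\to L^\infty(\F_t)$ such that
\[
\varphi_0=\rho,\qquad \varphi_s\circ\varphi_t=\varphi_s\ \ (s\le t),\qquad \varphi_t(\eta)=\eta\ \ (\eta\in L^\infty(\F_t)).
\]
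Our main result, Theorem \ref{main}, says that \emph{for coherent $\rho$ such maps exist if and only if $\rho$ is the Expected Shortfall $\ES_\alpha$ at some level $\alpha\in[0,1]$}. Time consistency in this sense therefore characterizes the standard example of time inconsistency. A static characterization, by different axioms, is due to Wang and Zitikis \cite{WZ}.

For $0<\alpha<1$ the maps come from the MF-BSDE
\begin{equation}\label{eq}
\begin{cases}
dY_t=-dK_t+Z_t\,dB_t,\qquad Y_T=\xi\vee q(\xi),\\
Y_t\ge m_t:=q(Y_t),\qquad K\text{ nondecreasing and minimal},\\
E[K_t]=(1-\alpha)(m_0-m_t),
\end{cases}
\end{equation}
where $q$ is the upper $(1-\alpha)$-quantile, or Value-at-Risk. We prove existence, uniqueness and comparison for every bounded $\xi$. We also show that \emph{every} family $(\varphi_t)$ as above satisfies $\varphi_t(\xi)\vee q(\varphi_t(\xi))=Y_t$. The axioms thus force a mean-field equation, much as the axioms of Coquet, Hu, M\'emin and Peng \cite{CHMP} force a classical one. The value $\varphi_t(\xi)$ is not the Expected Shortfall of the conditional law, and by \cite[Theorem 2.15]{BPS} the family cannot be conditionally cash additive.

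Reflected BSDEs with constraints involving the law were studied in \cite{BEH,DEH}, and quantile cutoffs appear in the stopping problem of \cite{BEHe}. The barrier in \eqref{eq} is a discontinuous function of the law, and our proof uses order and a conservation law in place of a contraction.

Section 2 collects definitions and tools. Section 3 solves \eqref{eq} and proves the two directions of the main result. Section 4 answers the same question for smooth, strictly monotone risk measures, which need not be convex.

\section{Generalities}

\noindent Throughout, $(\F_t)_{t\in[0,T]}$ is the augmented filtration of a real Brownian motion $B$. We write $L_t=L^\infty(\F_t)$ and $E_t=E[\,\cdot\,|\F_t]$. Random variables are losses. Relations between processes hold almost surely at each fixed time.

\begin{definition}
A \emph{consistent extension} of $\rho:L_T\to\mathbb R$ is a family of maps $\varphi_t:L_T\to L_t$, $t\in[0,T]$, with $\varphi_0=\rho$ and
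\begin{itemize}
\item[(C1)] $\varphi_t(\xi)\le\varphi_t(\xi')$ whenever $\xi\le\xi'$;
\item[(C2)] $\varphi_t(\eta)=\eta$ for $\eta\in L_t$;
\item[(C3)] $\varphi_s(\varphi_t(\xi))=\varphi_s(\xi)$ for $s\le t$.
\end{itemize}
\end{definition}

\noindent Then $\rho(\varphi_t(\xi))=\rho(\xi)$, and a loss that is preferred at time $t$ in every state is preferred at all earlier times. For $A\in\F_t$ and $\eta\in L_t$, comparison with $\eta\1_A+\|\xi\|_\infty\1_{A^c}$ gives
\begin{equation}\label{int}
\xi\le\eta\text{ on }A\quad\Longrightarrow\quad\varphi_t(\xi)\le\eta\text{ on }A,
\end{equation}
and likewise with both inequalities reversed.

A map $\rho$ is \emph{coherent} if it is monotone and sublinear and $\rho(\xi+c)=\rho(\xi)+c$ for constants $c$. It is \emph{law invariant} if $\rho(\xi)$ depends only on $\mathcal L(\xi)$. If it is both, then for every sub-$\sigma$-field $\mathcal G$,
\begin{equation}\label{jensen}
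\rho(E[\xi|\mathcal G])\le\rho(\xi);
\end{equation}
see \cite{JST} and \cite[Section 4.5]{FS}. With $F_\xi^{-1}$ the quantile function, put
\[
\ES_\alpha(\xi)=\frac1\alpha\int_{1-\alpha}^1F_\xi^{-1}(u)\,du\quad(0<\alpha\le1),\qquad \ES_0(\xi)=\operatorname{ess\,sup}\xi .
\]
These maps are coherent and law invariant.

\begin{example}\label{ends}
\begin{enumerate}
\item The family $(E_t)$ is a consistent extension of $\ES_1$.
\item Let $S_t(\xi)$ be the smallest element of $L_t$ that dominates $\xi$. Then $(S_t)$ is a consistent extension of $\ES_0$, and $S_t(\xi\wedge\eta)=S_t(\xi)\wedge\eta$ for $\eta\in L_t$.
\item Without (C2), every coherent $\rho$ extends by $\varphi_t=\rho$. Without (C1), it extends by $\varphi_t(\xi)=E_t\xi+\rho(\xi)-\rho(E_t\xi)$. Both axioms are therefore needed for a characterization.
\end{enumerate}
\end{example}

\noindent For a fixed $\alpha\in(0,1)$ we use the notation
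\[
R=\ES_\alpha,\qquad q(\xi)=\inf\{x:P(\xi>x)<\alpha\},\qquad \xi^*=\xi\vee q(\xi).
\]
By \cite{RU}, $R(\xi)=\min_x\{x+\alpha^{-1}E(\xi-x)^+\}$, and the minimizers are the $x$ with $P(\xi>x)\le\alpha\le P(\xi\ge x)$. So $R$ is Lipschitz in $L^1$, and for $\xi\ge x$,
\begin{equation}\label{ru}
\alpha R(\xi)\le E\xi-(1-\alpha)x,\quad\text{with equality iff }P(\xi>x)\le\alpha .
\end{equation}
The map $\xi\mapsto\xi^*$ is monotone and preserves $q$ and $R$. Moreover,
\begin{equation}\label{star}
\xi\le\eta,\quad R(\xi)=R(\eta)\quad\Longrightarrow\quad\xi^*=\eta^*.
\end{equation}
Indeed, the quantile functions then agree a.e.\ on $(1-\alpha,1)$, so the ordered variables $\xi^*$ and $\eta^*$ have the same law.

We impose no path regularity on supermartingales, and use these facts.
\begin{itemize}
\item A bounded supermartingale $Y$ has one-sided limits in $L^1$. Since the filtration is continuous, $Y_{t-}\ge Y_t\ge Y_{t+}$, with equalities outside a countable set of times.
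\item There is a continuous martingale $M$, with moments of all orders, such that $Y_t-M_t\le Y_s-M_s$ for $s\le t$. To see this, apply the Doob--Meyer decomposition to $(Y_{t+})$, with value $Y_T$ at $T$.
\item A \emph{floor} is a nonincreasing function $m:[0,T]\to\mathbb R$. For $\xi\in L_T$, the Snell envelope $Y=\Sn(m,\xi)$ is the smallest supermartingale with $Y_t\ge m_t$ for all $t$ and $Y_T\ge\xi$. It is the essential infimum of all such supermartingales, it is bounded, and $Y_T=\xi\vee m_T$.
\end{itemize}
If $Y=\Sn(m,\xi)$ and $W$ is a supermartingale on $[s,t]$, then
\begin{equation}\label{dpp}
W\ge m\text{ on }[s,t],\quad W_t\ge Y_t\quad\Longrightarrow\quad W_s\ge Y_s,
\end{equation}
because replacing $Y$ by $Y\wedge W$ on $[s,t]$ leaves a supermartingale. Taking $W_r=E_r[Y_t\vee m_s]$, and then letting $t\downarrow s$, we get
\begin{equation}\label{one}
Y_s\le E_s[Y_t\vee m_s],\qquad Y_s=Y_{s+}\vee m_s\qquad(s<t\le T).
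\end{equation}

\begin{lemma}\label{stab}
Let $m^n$ be uniformly bounded floors converging to a left-continuous floor $m$ at its continuity points in $(0,T)$. Then $Y^n=\Sn(m^n,\xi)$ converges a.s.\ to $Y=\Sn(m,\xi)$ at each time outside a countable set.
\end{lemma}

\begin{proof}
By Fatou's lemma, $W=\liminf_nY^n$ is a supermartingale. Its left limits, completed by a large constant at time $0$, form a supermartingale above $m$ with terminal value at least $\xi$. Hence $Y_t\le W_{t-}=W_t$ outside a countable set.

For the converse, let $M$ be the martingale associated with $Y$. Then
\[
Y^n_t\le M_t+E_t\Big[(\xi-M_T)\vee\sup_{u\in[t,T]}(m^n_u-M_u)\Big],
\]
since the right side is a supermartingale above $m^n$ ending above $\xi$. Take $0<t=u_0<\dots<u_j=T$, with $m$ continuous at $u_0,\dots,u_{j-1}$. Let $O$ be the largest oscillation of $M$ on the intervals $[u_i,u_{i+1}]$. Both $m_{u_i}-M_{u_i}$ and $\xi-M_T$ are at most $Y_t-M_t$, so
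\[
Y^n_t\le Y_t+\max_{i<j}|m^n_{u_i}-m_{u_i}|+E_tO .
\]
Let $n\to\infty$, and then let the mesh tend to zero, so that $EO\to0$.
\end{proof}

\section{Time consistency problem}

\begin{theorem}\label{main}
A law invariant coherent risk measure $\rho$ on $L_T$ has a consistent extension if and only if $\rho=\ES_\alpha$ for some $\alpha\in[0,1]$. If $0<\alpha<1$, then every consistent extension satisfies $\varphi_t(\xi)^*=Y_t$ for all $t$ and $\xi\in L_T$, where $Y$ is the unique solution of \eqref{eq}.
\end{theorem}

\noindent The theorem follows from Example \ref{ends} and Theorems \ref{suff}, \ref{nec} and \ref{uniq} below. We begin with equation \eqref{eq}, for a fixed $\alpha\in(0,1)$. The barrier may jump, so we express the minimality of $K$ through the Snell envelope; compare \cite{EKPPQ}.

\begin{definition}
A bounded supermartingale $Y$ \emph{solves} \eqref{eq} if, with $m_t=q(Y_t)$, the function $EY_t-(1-\alpha)m_t$ is constant, $Y_T=\xi^*$ and $Y=\Sn(m,\xi)$.

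A floor $m$ is \emph{admissible} for $\xi$ if $Y=\Sn(m,\xi)$ satisfies
\[
P(Y_t>m_t)\le\alpha\quad\text{and}\quad R(Y_t)=R(\xi)\qquad\text{for all }t .
\]
\end{definition}

\noindent For a solution, $m$ is a floor because $EY_t$ is nonincreasing, and $Z$ and $K$ are recovered from the martingale $M$ of Section 2. By \eqref{ru} and \eqref{star}, the solutions are exactly the envelopes of admissible floors for which $m_t=q(Y_t)$ for all $t$. In particular $Y_t^*=Y_t$. Applying \eqref{star} to $Y_{t+}\le Y_t\le Y_{t-}$ gives
\begin{equation}\label{lim}
Y_{t-}=Y_t=(Y_{t+})^*,
\end{equation}
so the barrier of a solution is left-continuous.

\begin{proposition}\label{wp}
For each $\xi\in L_T$, equation \eqref{eq} has a unique solution $Y^\xi$. If $\xi\le\eta$, then $Y^\xi\le Y^\eta$. If $\eta^*=Y^\xi_t$, then $Y^\eta=Y^\xi_{\cdot\wedge t}$.
\end{proposition}

\noindent The proof requires two lemmas.

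\begin{lemma}\label{ex}
Every $\xi\in L_T$ has an admissible floor.
\end{lemma}

\begin{proof}
Put $t_k=kT/n$ and $V_n=\xi$. Suppose that $R(V_{k+1})=R(\xi)$. The continuous function $c\mapsto R(E_{t_k}[V_{k+1}\vee c])$ is at most $R(\xi)$ at $c=q(V_{k+1})$, by \eqref{jensen}, and at least $R(\xi)$ at $c=R(\xi)$. So we can choose $c_k\in[q(V_{k+1}),R(\xi)]$ such that
\[
V_k:=E_{t_k}[V_{k+1}\vee c_k]\quad\text{satisfies}\quad R(V_k)=R(\xi).
\]
Then $c_{k-1}\ge q(V_k)\ge c_k\ge q(\xi)$. Define a floor by $m^n=c_k$ on $(t_k,t_{k+1}]$ and $m^n_0=c_0$. By backward induction, its envelope is $Y^n_t=E_t[V_{k+1}\vee c_k]$ on $(t_k,t_{k+1}]$. For such $t$ and $k\le n-2$, we use \eqref{jensen}, \eqref{ru} and $V_{k+1}\ge c_{k+1}$ to get
\begin{align*}
\alpha R(\xi)\le\alpha R(Y^n_t)&\le EY^n_t-(1-\alpha)m^n_t\\
&=\alpha R(V_{k+1}\vee c_k)\le\alpha R(\xi)+c_k-c_{k+1}.
\end{align*}

By Helly's theorem, a subsequence of $m^n$ converges as in Lemma \ref{stab} to a left-continuous floor $m$ with $m_0=m_{0+}$. At continuity points $t\in(0,T)$ we have $c_k-c_{k+1}=m^n_t-m^n_{t+T/n}\to0$. Hence $Y=\Sn(m,\xi)$ satisfies
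\begin{equation}\label{cons}
\alpha R(\xi)=\alpha R(Y_t)=EY_t-(1-\alpha)m_t
\end{equation}
outside a countable set. For any $t\in(0,T]$, the bound $Y_t\ge Y_{t+}$ (or $Y_T\ge\xi$) now gives
\[
\alpha R(\xi)\le\alpha R(Y_t)\le EY_t-(1-\alpha)m_t\le EY_{t-}-(1-\alpha)m_{t-}=\alpha R(\xi).
\]
Also $Y_0=Y_{0+}$ by \eqref{one}. Thus \eqref{cons} holds for all $t$, and $m$ is admissible by \eqref{ru}.
\end{proof}

\begin{lemma}\label{comp}
Let $m,m'$ be admissible for $\xi\le\xi'$, with envelopes $Y,Y'$. Then $Y_t^*\le(Y_t')^*$ for all $t$.
\end{lemma}

\begin{proof}
Assume first that there is a finite partition of $[0,T]$ such that, on each of its open intervals, either $m\le m'$ or $m\ge m'$. We show that $\Psi(t)=R(Y_t\wedge Y'_t)$ is nonincreasing.

On an interval where $m\le m'$, the variable $Y_t\wedge Y'_t$ is at least $m_t$, and exceeds it with probability at most $\alpha$. By \eqref{ru},
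\[
\alpha\Psi(t)=E[Y_t\wedge Y_t']-(1-\alpha)m_t=\alpha R(\xi)-E(Y_t-Y'_t)^+ .
\]
For $s<t$ in this interval, apply \eqref{dpp} to $W_r=Y'_r+E_r(Y_t-Y'_t)^+$. It gives $(Y_s-Y'_s)^+\le E_s(Y_t-Y'_t)^+$, so $\Psi(s)\ge\Psi(t)$. The case $m\ge m'$ is symmetric. At the partition points $\Psi(t-)\ge\Psi(t)\ge\Psi(t+)$, because $Y\wedge Y'$ is a supermartingale.

Therefore $R(Y_t\wedge Y'_t)\ge\Psi(T)\ge R(\xi)=R(Y_t)$. By \eqref{star}, $Y_t^*=(Y_t\wedge Y'_t)^*\le(Y'_t)^*$.

In general, $h=m-m'$ has bounded variation. Let finite sets $D_j$ increase to a dense set $D\subset[0,T]$ containing all discontinuities of $h$. Let $n_j(c)$ be the number of changes of $\1_{\{h>c\}}$ along $D_j$. It increases with $j$, and $\int n_j(c)\,dc$ is the variation of $h$ along $D_j$. Hence $\sup_jn_j(c)<\infty$ for a.e.\ $c>0$. As $h$ is continuous off $D$, for such $c$ the floors $m$ and $m'+c$ satisfy our first assumption. Since $m'+c$ is admissible for $\xi'+c$, we get $Y_t^*\le(Y_t')^*+c$. Let $c\downarrow0$.
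\end{proof}

\begin{proof}[Proof of Proposition \ref{wp}]
Uniqueness and comparison follow from Lemma \ref{comp}. For existence, let $Y=\Sn(m,\xi)$ with $m$ admissible. We claim that $(Y_t^*)$ is a solution.

Fix $s\le t$. By \eqref{dpp}, $m_{\cdot\wedge t}$ is admissible for $Y_t$, with envelope $Y_{\cdot\wedge t}$. Let $W$ be the envelope of an admissible floor for $Y_t^*$. Lemma \ref{comp} gives $Y_s^*\le W_s^*$, and \eqref{star} gives equality. So $Y_s^*\ge W_s\ge E_sY_t^*$, and $Y^*$ is a supermartingale.

Put $\hat m_t=q(Y_t)\ge m_t$. Then $EY_t^*-(1-\alpha)\hat m_t=\alpha R(\xi)$ by \eqref{ru}, and $Y_T^*=\xi^*$ by \eqref{star}. Any supermartingale above $\hat m$ ending above $\xi$ dominates $Y\vee\hat m=Y^*$. This proves the claim. Finally, a solution stopped at $t$ is a solution by \eqref{dpp}, which gives the last assertion.
\end{proof}

\subsection{Sufficient conditions}

\begin{theorem}\label{suff}
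Let $0<\alpha<1$. The formula
\[
\varphi_t(\xi)=S_t(\xi\wedge I_t),\qquad I_t=\essinf_{r\in[t,T]}Y^\xi_r,
\]
defines a consistent extension of $\ES_\alpha$, and $\varphi_t(\xi)^*=Y_t^\xi$. Moreover $\varphi_t(\lambda\xi+c)=\lambda\varphi_t(\xi)+c$ for constants $\lambda>0$ and $c$.
\end{theorem}

\begin{proof}
Write $Y=Y^\xi$, $m_t=q(Y_t)$ and $V=\varphi_t(\xi)\le Y_t$. We first prove that $V^*=Y_t$. This is clear for $t=T$, so let $t<T$. Put $G_x=\{V<x\}\in\F_t$.

\emph{Step 1.} Let $x>m_T$ and $s=\inf\{r\ge t:m_r\le x\}$. Then $s<T$, by left continuity. We claim that
\begin{equation}\label{G}
Y_{s+}\le x\quad\text{on }G_x .
\end{equation}
By \eqref{one}, $(Y-x)^+$ is a submartingale on $(s,T]$ with terminal value $(\xi-x)^+$. Take $r>s$ and a finite set $F\subset[r,T]$ containing $r$ and $T$. Stopping at the first time in $F$ at which $Y<x$, we obtain
\[
E[(Y_r-x)^+\1_{G_x}]\le E[(\xi-x)^+\1_{G_x}\1_{\{\min_FY\ge x\}}].
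\]
Along a suitable increasing sequence of sets $F$, the last event decreases to $\{I_r\ge x\}$. As $r\downarrow s$, this event decreases to $\{I_t\ge x\}$, since $Y_s\ge Y_{s+}$ and $Y_u\ge m_u>x$ for $t\le u<s$. On $G_x\cap\{I_t\ge x\}$ we have $\xi<x$. The right side therefore vanishes in the limit, which proves \eqref{G}.

\emph{Step 2.} If $x>m_t$, then $s=t$, and \eqref{G} and \eqref{one} give $Y_t\le x$ on $G_x$. Letting $x$ run over the rationals, we get $Y_t=V\vee m_t$.

\emph{Step 3.} We show that $P(G_x)\le1-\alpha$ for $x<m_t$. If $x\le m_T$, then $I_t\ge x$, so $G_x\subset\{\xi<q(\xi)\}$ and the bound holds. Let $m_T<x<m_t$, and suppose that $P(G_x)>1-\alpha$. By \eqref{G}, $q(Y_{s+})\le x$, so $Y_s\le x$ on $G_x$ by \eqref{lim}. Also $Y_t=m_t$ on $G_x$ by Step 2, and $m_s\ge x$ by left continuity. Using the supermartingale property on $G_x^c$, we find
\begin{align*}
(1-\alpha)(m_t-x)&\ge(1-\alpha)(m_t-m_s)=E[Y_t-Y_s]\\
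&\ge E[(Y_t-Y_s)\1_{G_x}]\ge P(G_x)(m_t-x),
\end{align*}
a contradiction. Hence $P(V\ge m_t)\ge\alpha$. It follows that $q(V)=m_t$ and $V^*=Y_t$.

\emph{Step 4.} In particular $\varphi_0(\xi)=Y_0=R(\xi)$. Property (C1) and the last assertion follow from comparison and uniqueness in Proposition \ref{wp}. If $\xi\in L_t$, then $Y_r\ge E_r\xi=\xi$ for $r\ge t$, which gives (C2). Finally, $Y^V=Y_{\cdot\wedge t}$ because $V^*=Y_t$. For $u\le t$, put $J=\essinf_{r\in[u,t]}Y_r\in L_t$. Then
\[
\varphi_u(V)=S_u\big(S_t(\xi\wedge I_t)\wedge J\big)=S_uS_t(\xi\wedge I_u)=\varphi_u(\xi).\qedhere
\]
\end{proof}

\begin{example}
Let $\xi=f(B_T)$ with $f$ bounded, continuous and nondecreasing, and let $P(B_1>z)=\alpha$. Then
\[
Y^\xi_t=E_t\Big[f\Big(B_T+\sup_{r\in[t,T]}(z\sqrt r-B_r)^+\Big)\Big].
\]
Indeed, the right side is a supermartingale ending at $\xi^*$. It equals $v(t,B_t)$, where $v(t,x)=Ef(X_T)$ and $X$ is a Brownian motion started from $x\vee z\sqrt t$ at time $t$ and reflected upwards at $z\sqrt r$. Its quantile is its minimum $v(t,z\sqrt t)$. In logarithmic time, $X_r/\sqrt r$ is a reflected Ornstein--Uhlenbeck process, whose invariant law is the standard normal law conditioned on $[z,\infty)$. Hence $R(v(t,B_t))=R(\xi)$. Minimality holds because $v(r,B_r)$ is a martingale until $B$ meets the curve. Reflected diffusions play a similar role in the inverse stopping problem of Kruse and Strack \cite{KrS}.
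\end{example}

\subsection{Necessary conditions}

The next proof uses a single intermediate date. The idea is that a very large loss on one event makes $\rho$ almost linear on small disjoint events, and (C1) carries the resulting bound over to smaller losses.

\begin{theorem}\label{nec}
If a law invariant coherent $\rho$ on $L_T$ has a consistent extension, then $\rho=\ES_\alpha$ for some $\alpha\in[0,1]$.
\end{theorem}

\begin{proof}
Put $w(p)=\rho(\1_C)$, where $P(C)=p$. The function $w$ is nondecreasing, $w(1)=1$, and $w(p)/p$ is nonincreasing by \eqref{jensen}. So $w$ is continuous on $(0,1]$.

\emph{Step 1.} Fix $p>0$ with $w(p)<1$. For disjoint events $C,A$ of probabilities $p$ and $\lambda\in(0,1-p]$, set
\[
k(\lambda)=\lambda^{-1}\lim_{x\to\infty}\big[\rho(x\1_C+\1_A)-xw(p)\big].
\]
The bracket is nonnegative, and it is nonincreasing in $x$ by sublinearity. By homogeneity, replacing $\1_A$ by $z\1_A$, $z>0$, multiplies the limit by $z$. Averaging the indicator of a subset of $A$ over $A$ and using \eqref{jensen}, we see that $k$ is nonincreasing. Cash additivity gives
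\[
k(1-p)=\frac{1-w(p)}{1-p}>0 .
\]
From $x\1_C+\1_A=(x-1)\1_C+\1_{C\cup A}$ we get
\[
\lambda k(\lambda)\le w(p+\lambda)-w(p)\le\lambda w(p)/p .
\]
Therefore $0<k(0+)<\infty$.

\emph{Step 2.} Fix $t\in(0,T)$ and $\theta\in(0,1)$. Choose $G\in\F_t$ of probability $p$, and an event $H$ of probability $\theta$ independent of $\F_t$. Put $\eta=\varphi_t(\1_{G\cap H})$, so that $0\le\eta\le\1_G$. We claim that $\eta\le\theta\1_G$.

Otherwise $P(\eta\ge z)>0$ for some $z>\theta$. Since $\F_t$ is atomless, for small $\lambda$ there are $A,C\in\F_t$ with
\[
A\subset\{\eta\ge z\},\quad P(A)=\lambda,\qquad G\setminus A\subset C\subset A^c,\quad P(C)=p .
\]
For $x\ge1$, the loss $x\1_C+\1_{A\cap H}$ dominates both $x\1_C$ and $\1_{G\cap H}$. Its image under $\varphi_t$ thus dominates $x\1_C+z\1_A$, and so
\[
\rho(x\1_C+z\1_A)\le\rho(x\1_C+\1_{A\cap H}).
\]
Letting $x\to\infty$ gives $zk(\lambda)\le\theta k(\theta\lambda)$. Letting $\lambda\downarrow0$ gives $z\le\theta$, a contradiction.

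Hence $w(\theta p)=\rho(\eta)\le\theta w(p)$. Since $w(p)/p$ is nonincreasing, equality holds.

\emph{Step 3.} By Step 2 and continuity, either $w=1$ on $(0,1]$, or $w(p)=\min\{p/\alpha,1\}$ for some $\alpha\in(0,1]$.

Suppose that $w(\beta)=1$. For $\xi\ge0$, choose $A$ with $P(A)=\beta$ and $E[\xi\1_A]=\beta\,\ES_\beta(\xi)$. By \eqref{jensen},
\[
\rho(\xi)\ge\rho(\xi\1_A)\ge\rho(\ES_\beta(\xi)\1_A)=\ES_\beta(\xi).
\]
Cash additivity extends this to all $\xi$. In the first case, letting $\beta\downarrow0$ gives $\rho=\ES_0$. In the second case we get $\rho\ge\ES_\alpha$. For the converse, write a simple variable as $\xi=a_0+\sum_ia_i\1_{A_i}$, with $a_i>0$ for $i\ge1$ and nested $A_i$. Then
\[
\rho(\xi)\le a_0+\sum_ia_iw(P(A_i))=\ES_\alpha(\xi).
\]
Uniform approximation completes the proof.
\end{proof}

\begin{theorem}\label{uniq}
Let $0<\alpha<1$. Every consistent extension of $\ES_\alpha$ satisfies $\varphi_t(\xi)^*=Y^\xi_t$ for all $t$ and $\xi\in L_T$.
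\end{theorem}

\begin{proof}
Put $V_t=\varphi_t(\xi)$, $m_t=q(V_t)$ and $Y_t=V_t^*$. Then $R(Y_t)=R(\xi)$, so $EY_t-(1-\alpha)m_t$ is constant, and $Y_T=\xi^*$.

\emph{Step 1: $Y$ is a supermartingale.} Let $\zeta\in L_T$, let $a\le\zeta$ be a constant, and let $A\in\F_s$ have probability at most $\alpha$. Put $\zeta'=\zeta\1_A+a\1_{A^c}$. By \eqref{int}, $\varphi_s(\zeta')$ is at least $a$ and equals $a$ off $A$. So \eqref{ru} gives $E\varphi_s(\zeta')=E\zeta'$, and therefore
\[
E[\varphi_s(\zeta)\1_A]\ge E[\varphi_s(\zeta')\1_A]=E[\zeta\1_A].
\]
This proves $\varphi_s\ge E_s$ for $s>0$, and for $s=0$ it is clear.

For $s\le t$ we have $\varphi_s(Y_t)\ge V_s$, and both variables have the same value of $R$. By \eqref{star}, $Y_s=\varphi_s(Y_t)^*\ge E_sY_t$. Thus $Y$ is a supermartingale, $m$ is a floor, and \eqref{lim} holds as before. It remains to prove that $Y\le W:=\Sn(m,\xi)$.

\emph{Step 2: a one-step estimate.} Fix $\delta>0$ and put
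\[
\psi(t)=E(Y_t-W_t-2\delta)^+ .
\]
Let $s<t$ satisfy $m_s-m_t\le\delta$, and set
\[
x=m_s+\delta,\qquad C=\{Y_s>m_s\},\qquad A=\{Y_s>W_s+2\delta\}\subset C .
\]
Take a constant $b\ge\|\xi\|_\infty+\delta$. Let $\eta=\zeta=b$ on $C\setminus A$, and let $\eta=Y_s\vee x$ and $\zeta=Y_t\vee x$ elsewhere. Since $\zeta\ge V_t\vee x$, we have $\varphi_s(\zeta)\ge V_s\vee x=Y_s\vee x$. Together with \eqref{int}, this gives $\varphi_s(\zeta)\ge\eta$, so $R(\eta)\le R(\zeta)$.

Both $\eta$ and $\zeta$ are at least $x$, while $\eta=x$ off $C$ and $P(C)\le\alpha$. Hence \eqref{ru} gives $E\eta\le E\zeta$, that is,
\[
E[Y_s\1_A]\le E[(Y_t\vee x)\1_A]+E[(Y_t-x)^+\1_{C^c}].
\]
Now $E[W_s\1_A]\ge E[W_t\1_A]$ and $x\le W_t+2\delta$, and on $C^c$ we have $x=Y_s+\delta$. With $M$ the martingale associated with $Y$, it follows that
\[
\psi(s)\le\psi(t)+E(Y_t-Y_s-\delta)^+\le\psi(t)+\delta^{-3}E|M_t-M_s|^4 .
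\]

\emph{Step 3: conclusion.} Sum this estimate over a partition of $[s,t]$. By the Burkholder--Davis--Gundy inequality, the sum of the fourth moments is at most a constant times $E[\langle M\rangle_T\max_k\Delta_k\langle M\rangle]$, where $\Delta_k$ denotes the increment over the $k$th interval. This tends to zero with the mesh. So $\psi(s)\le\psi(t)$ whenever $m_s-m_t\le\delta$.

There is a finite partition of $[0,T]$ such that $m$ varies by at most $\delta$ on each open interval. At its points, \eqref{lim} gives $Y_{t-}=Y_t=Y_{t+}\vee m_t$, whereas $W_{t-}\ge W_t\ge W_{t+}\vee m_t$. Thus $\psi(t-)\le\psi(t)\le\psi(t+)$. Hence $\psi$ is nondecreasing on $[0,T]$. Since $\psi(T)=0$ and $\delta$ is arbitrary, $Y\le W$.
\end{proof}

\section{Smooth mean-field risk measures}

\noindent We now drop coherence. Let $\rho$ be law invariant, regarded also as a function of compactly supported laws, with $\rho(c)=c$ for constants. Write $\mathcal P(J)$ for the laws on $J$, with the weak topology. We assume that $\rho$ has a local loss function in the spirit of Machina \cite{M82}:
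\begin{itemize}
\item[(S)] There is a function $\ell(\mu,y)$, twice differentiable in $y$, such that $\ell'>0$, the functions $\ell,\ell',\ell''$ are continuous on $\mathcal P(J)\times J$ for every compact interval $J$, and
\[
\rho(\nu)-\rho(\mu)=\int_0^1\!\!\int\ell\big((1-\theta)\mu+\theta\nu,y\big)\,(\nu-\mu)(dy)\,d\theta .
\]
\end{itemize}
There are then constants $0<c_J\le C_J$ such that, for $J$-valued $\xi\le\xi'$,
\begin{equation}\label{strict}
c_JE[\xi'-\xi]\le\rho(\xi')-\rho(\xi)\le C_JE[\xi'-\xi].
\end{equation}
Let $a=\ell''/\ell'$ be the local risk aversion, and consider
\begin{equation}\label{quad}
dY_t=-\tfrac12a(\mathcal L(Y_t),Y_t)Z_t^2\,dt+Z_t\,dB_t,\qquad Y_T=\xi .
\end{equation}
In this section a solution has $Y$ bounded and continuous and $E\int_0^TZ_t^2dt<\infty$.

We recall the following results on classical BSDEs with bounded terminal values and drivers that are continuous in $(y,z)$ and satisfy $|g|\le Cz^2$; see \cite[Theorem 2.3 and Proposition 2.4]{Ko} and \cite{BH}.
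\begin{itemize}
\item There is a maximal solution. It dominates every solution with a smaller driver and a smaller terminal value.
\item Suppose that $g^n\to g$ locally uniformly in $(y,z)$ for each $t$, with a common $C$. Then a decreasing limit of solutions for $(g^n,\xi)$ is a solution for $(g,\xi)$.
\item For any solution, $e^{\pm2CY}$ are submartingales, so $|Y|\le\|\xi\|_\infty$. Also $\int Z\,dB$ is a BMO martingale, so $\int_0^TZ_t^2dt$ has moments of all orders.
\end{itemize}

\begin{theorem}\label{smooth}
Under \textup{(S)}, $\rho$ has a consistent extension if and only if $a(\mu,y)$ is nondecreasing in $\mu$ for the usual stochastic order, for every $y$. In that case \eqref{quad} has a unique solution for each $\xi\in L_T$, and $\varphi_t(\xi)=Y_t$ is the only consistent extension.
\end{theorem}

\begin{proof}
\emph{Step 1: conservation of $\rho$.} Let $(Y,Z)$ solve \eqref{quad}. Take $s<t$, $A\in\F_s$ and a stopping time $\tau\in[s,t]$. For a fixed law $\mu$, It\^o's formula shows that $E[\1_A(\ell(\mu,Y_\tau)-\ell(\mu,Y_s))]$ equals
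\[
\tfrac12E\Big[\1_A\int_s^\tau\ell'(\mu,Y_r)\big(a(\mu,Y_r)-a(\mathcal L(Y_r),Y_r)\big)Z_r^2\,dr\Big].
\]
Let $\|\eta\|_\infty\le\|\xi\|_\infty+1$. By (S) and uniform continuity, there is a modulus of continuity $\omega$ such that
\begin{equation}\label{loc}
\big|\rho(Y_\tau\1_A+\eta\1_{A^c})-\rho(Y_s\1_A+\eta\1_{A^c})\big|\le\omega(\varepsilon)\,E\int_s^tZ_r^2dr
\end{equation}
whenever both arguments are within $L^1$-distance $\varepsilon$ of each $Y_r$, $r\in[s,t]$. Take $A=\Omega$ and $\tau=t$, and sum over fine partitions. This gives $\rho(Y_t)=\rho(\xi)$ for all $t$.

\emph{Step 2: sufficiency.} Let $a$ be nondecreasing in $\mu$, and let $b\ge\|\xi\|_\infty$. Put $Y^0=b$. Let $Y^{n+1}$ be the maximal solution with terminal value $\xi$ and driver $\frac12a(\mathcal L(Y^n_t),y)z^2$, with $y$ truncated to $[-b,b]$. By induction the sequence decreases, so its limit $\bar Y$ solves \eqref{quad}. The same induction shows that $\bar Y$ dominates every solution $Y$ of \eqref{quad} whose terminal value lies between $-b$ and $\xi$. If $Y_T=\xi$, Step 1 and \eqref{strict} give $Y=\bar Y$.

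This proves uniqueness and (C1) for $\varphi_t(\xi)=Y_t$. The exponential submartingales give (C2). A solution stopped at a fixed time is a solution, which gives (C3). Finally $Y_0=\rho(\xi)$ by Step 1.

\emph{Step 3: necessity.} Let $(\varphi_t)$ be a consistent extension and $0<t<T$. Take $\eta\in L_t$ with law $\mu$, and a bounded $\zeta$ independent of $\F_t$. Define $c_\mu$ by $\ell(\mu,c_\mu)=E\ell(\mu,\zeta)$. Given $\varepsilon>0$, we claim that
\[
|\varphi_t(\zeta\1_A+\eta\1_{A^c})-c_\mu|\le\varepsilon\quad\text{on }A,
\]
for every $A\in\F_t$ of small enough probability.

Let $A'$ be the part of $A$ where this value exceeds $c_\mu+\varepsilon$, and let $b$ bound $|\zeta|$. Let $\xi'$ and $\xi''$ both equal $\eta$ off $A$ and $b$ on $A\setminus A'$. On $A'$ put $\xi'=\zeta$ and $\xi''=c_\mu+\varepsilon$. Then $\varphi_t(\xi')\ge\xi''$ by (C1) and \eqref{int}, so
\[
0\le\rho(\xi')-\rho(\xi'')=P(A')\int_0^1\big[E\ell(\mu_\theta,\zeta)-\ell(\mu_\theta,c_\mu+\varepsilon)\big]d\theta .
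\]
Here the mixtures $\mu_\theta$ are within total variation distance $P(A)$ of $\mu$. For small $P(A)$ the integral is negative, so $P(A')=0$. The lower bound is symmetric.

If $\mu\le\mu'$ in stochastic order, realize these laws by $\eta\le\eta'$ in $L_t$. The claim and (C1) give $c_\mu\le c_{\mu'}$. When $\zeta=y\pm h$ with equal probabilities, $c_\mu=y+\frac12a(\mu,y)h^2+o(h^2)$. Hence $a(\mu,y)\le a(\mu',y)$.

\emph{Step 4: uniqueness of the extension.} Let $(\varphi_t)$ be any consistent extension and let $Y$ solve \eqref{quad}. All variables below lie in one compact interval $J$. Following Crandall and Tartar \cite{CT}, compare with $\zeta\vee\zeta'$ and $\zeta\wedge\zeta'$ and use \eqref{strict}. This gives
\begin{equation}\label{L1}
E|\varphi_s(\zeta)-\varphi_s(\zeta')|\le(C_J/c_J)\,E|\zeta-\zeta'| .
\end{equation}
Fix $\delta\in(0,1)$, and take $s<t$ so close that $E|Y_r-Y_s|\le\delta$ on $[s,t]$. Put
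\[
\tau=\inf\{r\ge s:|Y_r-Y_s|=\delta\}\wedge t,\qquad A=\{\varphi_s(Y_\tau)>Y_s\},
\]
and $\eta=Y_s+\delta\ge Y_\tau$. Then $\varphi_s(Y_\tau\1_A+\eta\1_{A^c})\ge\varphi_s(Y_\tau)\1_A+\eta\1_{A^c}$. By \eqref{strict} and \eqref{loc},
\[
c_JE(\varphi_s(Y_\tau)-Y_s)^+\le\omega(2\delta)E\Delta,\qquad\Delta=\int_s^tZ_r^2dr .
\]
The negative part is handled with $\eta=Y_s-\delta$. By the Burkholder--Davis--Gundy inequality, $P(\tau<t)\le C\delta^{-4}E[\Delta^2+\Delta^4]$. So \eqref{L1} yields
\[
E|\varphi_s(Y_t)-Y_s|\le C\omega(2\delta)E\Delta+C\delta^{-4}E[\Delta^2+\Delta^4].
\]
For a partition $(t_k)$ of $[s,T]$, (C2) and (C3) give
\[
\varphi_s(\xi)-Y_s=\sum_k\big[\varphi_s(\varphi_{t_k}(Y_{t_{k+1}}))-\varphi_s(Y_{t_k})\big].
\]
Apply \eqref{L1} and the last estimate, and let the mesh tend to zero. By dominated convergence, $E|\varphi_s(\xi)-Y_s|\le C\omega(2\delta)E\int_0^TZ_r^2dr$. Now let $\delta\downarrow0$.
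\end{proof}

\subsection{Optimized certainty equivalents and shortfall risk}

Let $l\in C^2(\mathbb R)$ satisfy $l'>0$, $l''>0$, $l(0)=0$ and $l'(0)=1$. Two standard convex risk measures \cite{BT,FS} are
\[
\rho^{\rm oce}(\xi)=\min_x\{x+El(\xi-x)\},\qquad\rho^{\rm sr}(\xi)=\min\{x:El(\xi-x)\le0\}.
\]
In each case the minimizer $x(\mu)$ is unique, continuous on each $\mathcal P(J)$ and nondecreasing in $\mu$, and $x(\delta_c)=c$. By the envelope theorem and the implicit function theorem, (S) holds with, respectively,
\[
\ell(\mu,y)=l(y-x(\mu))\qquad\text{and}\qquad\ell(\mu,y)=\frac{l(y-x(\mu))}{\int l'(v-x(\mu))\,\mu(dv)} .
\]
For both, $a(\mu,y)=(\log l')'(y-x(\mu))$. If $l'(y)=e^y$, then $a=1$, and \eqref{quad} is the entropic equation. Up to sign, this is the example of \cite[Section 4.1]{AC} with zero interest rate. If $l'(y)=2/(1+e^{-y})$, the driver does depend on the law. Theorem \ref{smooth} leads to the following conclusion.

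\begin{theorem}
For $l$ as above, each of $\rho^{\rm oce}$ and $\rho^{\rm sr}$ has a consistent extension if and only if $l'$ is log-concave. The extension is then unique and is given by \eqref{quad}.
\end{theorem}

\end{document}
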